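# A Short Proof of the Regret Bound for Learning with Asynchronous Labels

Claude

*Autonomous unpublished manuscript*

In a stream with asynchronous labels, the feature and the label of an item may reach the learner at different times. Qian, Zhang, Zhao and Zhou proposed the LACH algorithm for such streams. They bounded its expected regret by $O(\sqrt{(\mu+\log T)S_T})$, where $\mu$ is the mean delay and $S_T$ is the cumulative squared error of the gradient hints. Their analysis uses Bernstein's inequality, a stability lemma and the Bregman proximal inequality. In this paper, we give a self-contained proof that uses none of these. The number $N_T$ of base models is controlled by the one-line estimate $\mathbb E[2^{N_T}]\le 2Te^{\mu}$, and the regret of a round by one elementary inequality for projections. The proof applies to the unchanged algorithm, allows arbitrary hints, and gives a smaller constant.

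CCS Concepts: • **Theory of computation → Online learning algorithms**.

Additional Key Words and Phrases: Asynchronous data, Delayed feedback, Optimistic gradient descent, Regret analysis

## 1 INTRODUCTION

A learner working on a data stream often has to predict before it has received the feedback on its earlier predictions. Qian et al. [10] study streams in which one half of each item, the feature or the label, is visible at once and the other half is late. Their algorithm, *Learning AsynChronous labels with Hint* (LACH), keeps a pool of base models and turns the visible half into a guess $\mathbf h_t$ of the current gradient. For i.i.d. delays $d_1,\dots,d_T$ and a step size tuned to the hint error, their main theorem [10, Theorem 1] states that

$$
\mathbb E[R_T]\le O\left(\sqrt{(\mathbb E[d_1]+\log T)\sum_{t=1}^T\|\nabla\ell_t(\mathbf w_t)-\mathbf h_t\|^2}\right). \tag{1}
$$

The existing proof has two parts. The first bounds the size of the pool through a concentration inequality, a union bound and a separate estimate on the failure event. The second splits the regret of each round into three terms and bounds them with imported lemmas.

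In this paper, we prove (1) from first principles. We make three contributions.

1. We bound the pool size without any tail estimate. The factor $\mathbb E[d_1]+\log T$ appears directly as the logarithm of $Te^{\mathbb E[d_1]}$.
2. We replace the three-term decomposition and its lemmas by one inequality for projections, which involves no step size, gradient or hint.
3. We show that nothing is lost. The constants improve, and the bound on the gradients assumed in [10] is not needed.

Section 2 reviews earlier arguments. Sections 3 and 4 recall the problem and the algorithm. Section 5 states the results, Section 6 proves them, and Section 7 concludes. The whole proof of (1) is in Sections 6.1–6.3.

## 2 RELATED WORK

We know of no proof of (1) for LACH other than the original one. Each of its two parts has its own literature, so we also compare with the shortest proof we can assemble from that literature.

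**Pools of Base Models.** Weinberger and Ordentlich [14] handle a fixed delay by interleaving copies of a learner. Joulani et al. [7] allow variable delays and create a copy whenever all existing ones are waiting. They relate the pool size to the number of outstanding feedbacks, and bound the mean of that number by the tail-sum formula. We use both of these observations.

Their Lemma 2, on which [10] relies, continues with a variance bound, Bernstein's inequality and a union bound. Howson et al. [6] also use Bernstein's inequality. Schlisselberg et al. [13, Lemma C.4] avoid the variance, but still use a concentration lemma and a union bound. We instead bound a maximum by a sum of exponentials and apply Jensen's inequality. This device is standard [1, Section 2.5]. Here base 2 suffices, and there is no parameter to optimize.

**Optimistic Updates.** The two-step update in LACH comes from Chiang et al. [2] and Rakhlin and Sridharan [11, 12]. Its one-round bound, inequality (8) below, is classical and goes back to the analysis of extragradient methods [8; 9, Lemma 3.1]. The argument of [12, Lemma 1] already avoids the stability lemma, but keeps the three-term decomposition and uses the Hölder and AM–GM inequalities.

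Our Lemma 2 rests on the same two optimality conditions as these proofs, arranged so that the current iterate drops out. A relative for linear subspaces, $\|x-Py\|^2\le\|x-y\|^2+\|x-Px\|^2$, is used in the proof of Sakai's theorem on alternating projections; see [5, Lemma 4.9(a)]. Flaspohler et al. [4] and Esposito et al. [3] also combine hints with delays, but their main results concern single-learner algorithms different from LACH.

Table 1 summarizes the comparison. The earlier optimistic analyses extend to general mirror maps, whereas ours treats the Euclidean update that LACH uses.

Table 1. Ingredients of the proofs of (1).

| Step | Qian et al. [10] | Assembled from [7, 12, 13] | This paper |
|---|---|---|---|
| Pool size | mean, variance, Bernstein, union bound, failure event | mean, concentration lemma, union bound, failure event | one product, Jensen |
| One round | three terms, stability lemma, Cauchy–Schwarz, proximal inequality twice | three terms, proximal inequality twice, Hölder, AM–GM | one identity, one projection inequality |
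| All rounds | a regret bound for each subsequence | a regret bound for each subsequence | one cancellation |

## 3 PROBLEM FORMULATION

The stream has $T\ge2$ rounds. In round $t$, the learner sees the feature $\mathbf x_t$ or the label $y_t$, chooses a model $\mathbf w_t\in\mathcal W\subseteq\mathbb R^n$, and incurs the loss $\ell_t(\mathbf w_t)$ determined by $(\mathbf x_t,y_t)$. The missing half arrives in round $t+d_t$, where $d_t\in\{0,1,2,\dots\}$. The gradient $\mathbf g_t=\nabla\ell_t(\mathbf w_t)$ is therefore known by the end of that round.

The regret and the cumulative error of the hints $\mathbf h_t$ are

$$
R_T=\sum_{t=1}^T\ell_t(\mathbf w_t)-\min_{\mathbf u\in\mathcal W}\sum_{t=1}^T\ell_t(\mathbf u),
\qquad
S_T=\sum_{t=1}^T\|\mathbf g_t-\mathbf h_t\|^2 .
$$

Norms are Euclidean, $\log$ is the natural logarithm, and $\Pi$ is the projection onto $\mathcal W$.

## 4 THE LACH METHOD

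We recall Algorithm 1 of [10]. A base model is *waiting* from the moment it predicts until the gradient of that round is known. It is then *ready* until it is used again.

**Algorithm 1** (LACH [10], with step size $\eta>0$). In each round $t=1,\dots,T$:

1. If no model is ready, create one, with an initial point $\widehat{\mathbf w}_t\in\mathcal W$.
2. Otherwise take the earliest ready model. If it was last used in round $s$, say that round $t$ *continues* round $s$, and set
$$\widehat{\mathbf w}_t=\arg\min_{\mathbf w\in\mathcal W}\ \eta\langle\mathbf g_s,\mathbf w\rangle+\|\mathbf w-\widehat{\mathbf w}_s\|^2 .$$
3. Obtain a hint $\mathbf h_t$ and predict with
$$\mathbf w_t=\arg\min_{\mathbf w\in\mathcal W}\ \eta\langle\mathbf h_t,\mathbf w\rangle+\|\mathbf w-\widehat{\mathbf w}_t\|^2 .$$

In [10], the hints come from an online ensemble or from label sketches. Our analysis allows any hints. We write $N_T$ for the number of models created. Since a model always resumes from its latest round, *no round is continued twice*.

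Put $\mathbf p_t=\widehat{\mathbf w}_t-\frac\eta2\mathbf g_t$ and $\mathbf q_t=\widehat{\mathbf w}_t-\frac\eta2\mathbf h_t$. After completing the square, the two updates read

$$
\mathbf w_t=\Pi\mathbf q_t,\qquad\quad \widehat{\mathbf w}_t=\Pi\mathbf p_s\ \text{ if round $t$ continues round $s$}. \tag{2}
$$

## 5 THEORETICAL RESULT

As in [10], we work in online convex optimization.

**Assumption 1.** The domain $\mathcal W$ is nonempty, closed and convex, with diameter at most $D$, where $D>0$.

**Assumption 2.** Each loss $\ell_t$ is convex and differentiable on $\mathcal W$.

The original proof uses both assumptions: closedness is implicit in the updates, and convexity of the losses gives its first inequality. The losses and hints may depend on the delays and on the learner's past in any way.

The first statement controls the size of the pool.

**Lemma 1.** *If the delays are i.i.d. with mean $\mu<\infty$, then*

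$$
\mathbb E[N_T]\le B:=\log_2(2Te^{\mu})\le 3(\mu+\log T).
$$

The main theorem follows.

**Theorem 1.** *Under Assumptions 1 and 2, every run of Algorithm 1, with any step size and any hints, satisfies*

$$
R_T\le\frac{D^2N_T}{\eta}+\frac{\eta S_T}{4}. \tag{3}
$$

*Suppose also that the delays are i.i.d. with finite mean, and that $\eta=2D\sqrt{B/\bar S}$ for a number $\bar S>0$ with $\mathbb E[S_T]\le\bar S$. Then*

$$
\mathbb E[R_T]\le D\sqrt{B\bar S}. \tag{4}
$$

*In particular, if $S_T$ is treated as a known number, as in [10], the choice $\bar S=S_T$ gives*

$$
\mathbb E[R_T]\le D\sqrt{3\,(\mathbb E[d_1]+\log T)\sum_{t=1}^T\|\nabla\ell_t(\mathbf w_t)-\mathbf h_t\|^2}.
$$

**Proof Sketch.** Up to the hint error, the regret of a round is paid for by a decrease in the squared distance from the active model to the comparator. Each new model brings at most $D^2$ of squared distance, and Lemma 1 counts the new models. □

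**Remark 1.** The proof in [10] takes $\eta=D\sqrt{C/S_T}$, with $C=\mu+\sqrt{4\mu\log T}+2\log T+2$. It moves $S_T$ outside the expectation and obtains $2D\sqrt{CS_T}$. Since $B\le\frac32C$, inequality (3) gives $\frac74D\sqrt{CS_T}$ for that same step size.

In general $S_T$ is random, so (1) needs an interpretation. For a deterministic step size, the precise statement is (4). If the step size is instead tuned in hindsight, so that $\eta=2D\sqrt{B/S_T}$ on every run, then (3) reads $R_T\le\frac D2\sqrt{S_T/B}\,(N_T+B)$. As $N_T$ does not depend on $\eta$, Lemma 1 gives $\mathbb E[R_T/\sqrt{S_T}]\le D\sqrt B$. Both readings are therefore covered.

The two corollaries below are supplements and are not needed for (1). The tuning in [10] is implicit, because $S_T$ itself depends on $\eta$. The first corollary gives a condition under which a consistent step size exists.

**Corollary 2.** *Let Assumptions 1 and 2 hold, let the delays be i.i.d. with finite mean, and suppose that $\mathbb E[S_T]$ is a bounded continuous function of $\eta>0$. For every $\varepsilon>0$, there is a deterministic step size for which*

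$$
\mathbb E[R_T]\le D\sqrt{B\,(\mathbb E[S_T]+\varepsilon)},
$$

*where both expectations refer to that step size.*

**Remark 2.** Like the theorem of [10], these statements concern a tuned constant step size. Learning the step size online, as in [12, Corollary 2], would change the algorithm.

The second corollary shows that our count also recovers the finer bound $\mathbb E[N_T]\le C$ of [7, Lemma 2] and [10, Lemma 1], with smaller constants.

**Corollary 3.** *If the delays are i.i.d. with mean $\mu<\infty$, then*

$$
\mathbb E[N_T]\le \mu+\sqrt{2\mu\log T}+\tfrac12\log T+1 .
$$

## 6 PROOF

### 6.1 Preliminary

For $\mathbf x\in\mathbb R^n$ and $\mathbf v\in\mathcal W$, the segment from $\Pi\mathbf x$ to $\mathbf v$ lies in $\mathcal W$. Hence $\|\mathbf x-\Pi\mathbf x+\theta(\Pi\mathbf x-\mathbf v)\|^2$ is minimized over $\theta\in[0,1]$ at $\theta=0$. Differentiating there gives the familiar condition

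$$
\langle\mathbf x-\Pi\mathbf x,\ \Pi\mathbf x-\mathbf v\rangle\ge0. \tag{5}
$$

**Lemma 2** (Projection Inequality)**.** *For all $\mathbf p,\mathbf q\in\mathbb R^n$ and $\mathbf u\in\mathcal W$,*

$$
\|\Pi\mathbf q-\mathbf p\|^2+\|\Pi\mathbf p-\mathbf u\|^2\le\|\mathbf q-\mathbf p\|^2+\|\mathbf p-\mathbf u\|^2 .
$$

*Proof.* Let $\mathbf a=\mathbf p-\Pi\mathbf p$ and $\mathbf b=\mathbf q-\Pi\mathbf q$. The right side minus the left side equals

$$
\begin{aligned}
&\|\mathbf b\|^2+2\langle\mathbf b,\Pi\mathbf q-\mathbf p\rangle+\|\mathbf a\|^2+2\langle\mathbf a,\Pi\mathbf p-\mathbf u\rangle\\
&\qquad=\|\mathbf a-\mathbf b\|^2+2\langle\mathbf b,\Pi\mathbf q-\Pi\mathbf p\rangle+2\langle\mathbf a,\Pi\mathbf p-\mathbf u\rangle ,
\end{aligned}
$$

which is nonnegative by (5). □

### 6.2 Proof of Lemma 1

Let $M_t=\sum_{j=1}^{t-1}\mathbb 1\{d_{t-j}\ge j\}$ count the rounds $s<t$ with $s+d_s\ge t$. When the last model is created, the other $N_T-1$ models are waiting, each on a different earlier round. So $N_T-1\le M_t$ for some $t\le T$, and therefore

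$$
2^{N_T-1}\le\sum_{t=1}^T2^{M_t}. \tag{6}
$$

By Jensen's inequality, (6) and independence,

$$
2^{\mathbb E[N_T]-1}\le\sum_{t=1}^T\mathbb E\big[2^{M_t}\big]=\sum_{t=1}^T\prod_{j=1}^{t-1}\big(1+\Pr[d_1\ge j]\big)\le Te^{\mu}. \tag{7}
$$

The last step uses $1+x\le e^x$ and $\sum_{j\ge1}\Pr[d_1\ge j]=\mu$. Taking logarithms gives $\mathbb E[N_T]\le B$. Since $T\ge2$, we also have $B\le(\mu+2\log T)/\log2\le3(\mu+\log T)$. □

### 6.3 Proof of Theorem 1

Fix a run, and let $\mathbf u$ attain the minimum in $R_T$. In every round,

$$
\begin{aligned}
\eta\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\big)
&\le 2\langle\widehat{\mathbf w}_t-\mathbf p_t,\ \mathbf w_t-\mathbf u\rangle\\
&=\|\widehat{\mathbf w}_t-\mathbf u\|^2-\|\widehat{\mathbf w}_t-\mathbf w_t\|^2+\|\mathbf w_t-\mathbf p_t\|^2-\|\mathbf p_t-\mathbf u\|^2\\
&\le\|\widehat{\mathbf w}_t-\mathbf u\|^2-\|\Pi\mathbf p_t-\mathbf u\|^2+\|\mathbf q_t-\mathbf p_t\|^2 .
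\end{aligned} \tag{8}
$$

The first line is convexity, since $\eta\mathbf g_t=2(\widehat{\mathbf w}_t-\mathbf p_t)$. The second is checked by expanding the squares. The third drops $-\|\widehat{\mathbf w}_t-\mathbf w_t\|^2$ and applies Lemma 2, using $\mathbf w_t=\Pi\mathbf q_t$.

Now sum (8) over $t$. If round $t$ continues round $s$, then by (2) its term $\|\widehat{\mathbf w}_t-\mathbf u\|^2$ cancels the term $-\|\Pi\mathbf p_s-\mathbf u\|^2$, and no $s$ is used twice. In each of the other $N_T$ rounds, $\|\widehat{\mathbf w}_t-\mathbf u\|^2\le D^2$. Dropping the unused negative terms and noting that $\mathbf q_t-\mathbf p_t=\frac\eta2(\mathbf g_t-\mathbf h_t)$, we get

$$
\eta R_T\le D^2N_T+\frac{\eta^2}{4}S_T ,
$$

which is (3). Taking expectations with $\eta=2D\sqrt{B/\bar S}$ and applying Lemma 1 gives

$$
\mathbb E[R_T]\le\frac{D^2B}{\eta}+\frac{\eta\bar S}{4}=D\sqrt{B\bar S}\le D\sqrt{3(\mu+\log T)\bar S}. \qquad\square
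$$

### 6.4 Proof of Corollary 2

The function $\eta\mapsto\eta^2(\mathbb E[S_T]+\varepsilon)$ is continuous. It tends to $0$ as $\eta\to0$ and to $\infty$ as $\eta\to\infty$, so it equals $4D^2B$ at some $\eta$. For that step size, (4) applies with $\bar S=\mathbb E[S_T]+\varepsilon$. □

### 6.5 Proof of Corollary 3

Replace the base $2$ in (6) and (7) by $1+\lambda$, where $\lambda>0$. The factors become $1+\lambda\Pr[d_1\ge j]$, so $(1+\lambda)^{\mathbb E[N_T]-1}\le Te^{\lambda\mu}$. Since $\log(1+\lambda)\ge2\lambda/(2+\lambda)$,

$$
\mathbb E[N_T]-1\le(\lambda\mu+\log T)\Big(\frac1\lambda+\frac12\Big)=\mu+\frac{\log T}2+\frac{\lambda\mu}2+\frac{\log T}\lambda .
$$

The infimum over $\lambda>0$ of the sum of the last two terms is $\sqrt{2\mu\log T}$. □

## 7 CONCLUSION

We have derived the regret guarantee of LACH from two short computations. A projection inequality charges the regret to hint errors and to newly created models, and the expectation of $2^{N_T}$ counts those models. The delay distribution enters only through (7). Any other delay model with a bound on $\mathbb E[N_T]$ therefore yields a regret guarantee through (3).

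## REFERENCES

[1] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

[2] Chao-Kai Chiang, Tianbao Yang, Chia-Jung Lee, Mehrdad Mahdavi, Chi-Jen Lu, Rong Jin, and Shenghuo Zhu. 2012. Online Optimization with Gradual Variations. In *COLT*. 6.1–6.20.

[3] Emmanuel Esposito, Andrew Jacobsen, Hao Qiu, Alexander Ryabchenko, and Mengxiao Zhang. 2026. Optimal Learning in Games with Arbitrary Delays: Best-of-Both-Worlds for Self-Play and Adversarial Opponents. arXiv:2611.07773.

[4] Genevieve Flaspohler, Francesco Orabona, Judah Cohen, Soukayna Mouatadid, Miruna Oprescu, Paulo Orenstein, and Lester Mackey. 2021. Online Learning with Optimism and Delay. In *ICML*. 3363–3373.

[5] Omer Ginat. 2018. The Method of Alternating Projections. arXiv:1809.05858.

[6] Benjamin Howson, Ciara Pike-Burke, and Sarah Filippi. 2022. Delayed Feedback in Generalised Linear Bandits Revisited. arXiv:2207.10786.

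[7] Pooria Joulani, András György, and Csaba Szepesvári. 2013. Online Learning under Delayed Feedback. In *ICML*. 1453–1461.

[8] Galina M. Korpelevich. 1976. The Extragradient Method for Finding Saddle Points and Other Problems. *Ekonomika i Matematicheskie Metody* 12, 747–756.

[9] Arkadi Nemirovski. 2004. Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems. *SIAM Journal on Optimization* 15, 1, 229–251.

[10] Yu-Yang Qian, Zhen-Yu Zhang, Peng Zhao, and Zhi-Hua Zhou. 2024. Learning with Asynchronous Labels. *ACM Transactions on Knowledge Discovery from Data*.

[11] Alexander Rakhlin and Karthik Sridharan. 2013. Online Learning with Predictable Sequences. In *COLT*. 993–1019.

[12] Alexander Rakhlin and Karthik Sridharan. 2013. Optimization, Learning, and Games with Predictable Sequences. In *Advances in Neural Information Processing Systems 26*. arXiv:1311.1869.

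[13] Ofir Schlisselberg, Mengxiao Zhang, and Yishay Mansour. 2026. Near-Optimal Stochastic Linear Bandits with Delay. arXiv:2606.16656.

[14] Marcelo J. Weinberger and Erik Ordentlich. 2002. On Delayed Prediction of Individual Sequences. *IEEE Transactions on Information Theory* 48, 7, 1959–1976.
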